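# Cox Representations of Clustered Point Processes with Active and Inactive States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bursts in human activity data have two common explanations. In an episode model, a user becomes active, produces a random number of events and stops. In a Cox model, events are Poisson given a hidden rate that they do not influence. In this article, we determine when the two explanations give the same law. We consider episodes with exponential internal gaps, started by a continuously differentiable hazard that stays below the within-episode rate. With one event type, the process is Cox if and only if the episode size is a mixture of geometric distributions and the hazard obeys an explicit speed limit. We construct the hidden rate whenever it exists. Sizes with an exact power law, for example, give a Cox process for every constant hazard and for no other. With two event types in alternating segments, the only Cox processes with nontrivial episodes are geometric episodes labeled by a fair coin, again subject to a speed limit.

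**Keywords:** clustered point processes; Cox process; episodes; geometric mixtures; moment problem.

## 1 Introduction

Records of e-mails, phone calls and social media posts consist of bursts of events separated by long silences. A natural model for such records is built from *episodes*. A *parent* event arrives with a hazard that follows the time of day, a random number of *offspring* follow in quick succession, and the user is then inactive until the next parent. Malmgren et al. (2008) proposed this model for e-mail. Zhang et al. (2018) developed a version with two event types, original posts and reposts, which alternate in *segments* within an episode. They offer it as an alternative to Hawkes and Cox processes, in part because a Cox model does not describe the active and inactive states directly.

We ask when an episode process is nevertheless a Cox process. The mechanisms are different: an episode ends because its last event has occurred, whereas the events of a Cox process have no effect on its rate. If the laws agree, however, no amount of event time data can separate the mechanisms. This matters for interpretation, since power-law burst sizes have been taken as evidence of memory in human behavior (Karsai et al., 2012).

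Existing results fall into two groups. The first concerns renewal processes and finite Markovian arrival processes with constant rates. Kingman (1964) characterized the renewal processes that are Cox; see also Du and Honnappa (2024). With geometric sizes and a constant hazard, the episode process is a renewal process whose gap law mixes two exponentials, and its equivalence with an interrupted Poisson process is classical (Kuczura, 1973). Andersen et al. (1999) express such equivalences as similarity transformations and describe the admissible transformations for two states. These results do not cover general episode sizes or a time-varying hazard.

The second group concerns self-excitation. Petrillo (2026) showed that a stationary linear Hawkes process with a continuous nonnegative kernel is Cox only for an exponential or zero kernel. That work is the closest to ours in aim. Our necessity proofs begin with a reduction also used there, which is to condition on an empty interval and read moments of the hidden rate from coalescing events.

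In this article, we give a complete answer for episode processes with exponential offspring gaps and a continuously differentiable parent hazard below the offspring rate. With one event type, there are two conditions. The first is that the episode size is a mixture of geometric laws. The second bounds the speed at which the hazard may change, in terms of the spacing of the values that the hidden rate can take. The bound is zero when these values accumulate away from the origin. For power-law sizes, a daily cycle of any amplitude therefore destroys a Cox representation that exists at every constant hazard. With two event types, we classify all Cox processes in the alternating segment model, allowing arbitrary laws for the number and lengths of segments. The Poisson specification of Zhang et al. (2018) is never among them.

The rest of the article proceeds as follows. Section 2 defines the models, Section 3 states the results, Section 4 gives examples, and Section 5 discusses scope. All proofs are in the supplementary material.

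## 2 Model formulation

We observe the window $[0,T]$, and the user is inactive at time $0$. While the user is inactive, a parent occurs with hazard $\lambda(t)$. Episodes are independent and do not overlap. An episode still running at time $T$ is censored.

In the *univariate* model, an episode contains $K$ events, including its parent, and $p_k=P(K=k)$ for $k\ge1$. The gap before each offspring is an independent exponential variable with rate $\rho$.

In the *bivariate* model, each event has a type $c\in\{0,1\}$. The parent has type $c$ with probability $\alpha_c$, where $0<\alpha_1=1-\alpha_0<1$. An episode consists of $n\ge 1$ segments of alternating types with probability $\gamma_n$. A segment of type $c$ contains $l\ge1$ events with probability $q_c(l)$, and all these choices are independent. The gap before an offspring of type $c$ is exponential with rate $\rho_c$. Zhang et al. (2018) take each of $\gamma,q_0,q_1$ to be the law of one plus a Poisson variable with positive mean. We allow any laws.

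We assume the following throughout.

- **(C1)** The hazard $\lambda$ is continuously differentiable, positive, and strictly smaller than every offspring rate.
- **(C2)** An episode contains more than one event with positive probability.

Condition (C1) says that the inactive state is slower than the active state. Without (C2), the process is Poisson.

A process is *Cox* if its law is that of a Poisson process with a random mean measure $\xi$, called the directing measure. In the bivariate case, $\xi=(\xi_0,\xi_1)$, and the two types are independent Poisson processes given $\xi$. We impose no condition on the form or dependence structure of $\xi$.

## 3 Theoretical properties

### 3.1 One event type

We call $K$ a *geometric mixture* if
$$p_k=\int(1-a)a^{k-1}\,\mu(da),\qquad k\ge1,$$
for a probability measure $\mu$ on $[0,1)$, with $0^0=1$. The measure $\mu$ is unique, since its $k$th moment is $P(K>k)$. Write
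$$F(x)=\int\frac{1-a}{x-a}\,\mu(da).$$

Let $R_n$ be the number of parents among the first $n$ events, with $R_0=0$. Its law depends only on that of $K$. The first lemma identifies the only possible distribution of the hidden rate.

**Lemma 1.** *Fix $r\in(0,1)$. There is a probability measure $\nu_r$ on $[0,1]$ with*
$$\int x^n\,\nu_r(dx)=E(r^{R_n}),\qquad n\ge0,$$
*if and only if $K$ is a geometric mixture. In that case, $\nu_r$ has mean $r$, variance $r(1-r)(1-p_1)$ and no atom at $1$, and*
$$\int\frac{1-y}{x-y}\,\nu_r(dy)=\frac{1-r}{x\{1-rF(x)\}},\qquad x>1. \tag{1}$$

The equivalence is a form of the classical correspondence between moment sequences and renewal sequences (Kaluza, 1928; Horn, 1970). A proof is included in Section A.1.

We call the points of the closed support of $\nu_r$ *levels*. There are at least two, by (C2). Their spacing is measured by
$$\theta(r)=\sup\{x/y:\ x<y\text{ are levels of }\nu_r\}\in[0,1].$$
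Finally, define the relative hazard and its speed on the logit scale,
$$r(t)=\frac{\lambda(t)}{\rho},\qquad \kappa(t)=\frac{r'(t)}{r(t)\{1-r(t)\}}.$$

**Theorem 1.** *Under (C1) and (C2), the univariate episode process is Cox on $[0,T]$ if and only if both of the following hold.*

*(i) The episode size is a geometric mixture.*

*(ii) For every $t\in[0,T]$, with $\theta=\theta\{r(t)\}$ and $1/0=\infty$,*
$$-\rho(1-\theta)\ \le\ \kappa(t)\ \le\ \rho\,\frac{1-\theta}{\theta}. \tag{2}$$

*When they hold, a directing measure is $\rho X_t\,dt$. Here $X$ is a Markov process on $[0,1)$ with $X_0\sim\nu_{r(0)}$, whose generator acts on polynomials by*
$$L_tf(x)=(1-x)\int\{f(y)-f(x)\}\Big\{\rho+\kappa(t)\frac{y}{y-x}\Big\}\,\nu_{r(t)}(dy). \tag{3}$$
*At $y=x$, the integrand is read as $\kappa(t)xf'(x)$.*

The proof is given in Section A.3. Formula (3) explains the speed limit (2). Given that no event has occurred by time $t$, the hidden rate divided by $\rho$ must have law $\nu_{r(t)}$. When the hazard changes, mass has to move between levels, and the term containing $\kappa$ moves it. That term takes opposite signs on the two sides of $x$ and grows as $y$ approaches $x$. Condition (2) says exactly that all jump rates in (3) remain nonnegative.

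### 3.2 Constant and time-varying hazards

For a constant hazard, condition (ii) holds automatically.

**Corollary 1.** *Let $\lambda<\rho$ be constant. The univariate process is Cox if and only if $K$ is a geometric mixture. The process $X$ then stays at a level $x$ for an exponential time with rate $\rho(1-x)$, after which it is redrawn from $\nu_r$. Every nondegenerate probability measure on $[0,1)$ equals $\nu_r$ for some $r$ and some geometric mixture.*

A jump process of this form is known as a kangaroo process (Brissaud and Frisch, 1974). In this representation, long episodes are produced by levels near $1$, which are held for a long time.

A time-varying hazard is much more restrictive.

**Corollary 2.** *Consider the univariate process under (C1) and (C2).*

*(a) Suppose that $\lambda$ is not constant and the process is Cox. Then $\mu$ is discrete, and its positive atoms form a finite or infinite list $1>a_1>a_2>\cdots$ with*
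$$a_{i+2}\le\frac{\rho}{\rho+\max_t|\kappa(t)|}\,a_i .$$
*In particular, $p_k/a_1^k$ converges to a finite positive limit.*

*(b) If $K$ is geometric, the process is Cox if and only if*
$$\lambda'(t)\ge-\lambda(t)\{\rho-\lambda(t)\}\quad\text{for all }t\in[0,T]. \tag{4}$$

By (a), no size law with a heavier than exponential tail admits a Cox representation under a nonconstant hazard. By (b), with geometric sizes the hazard may rise at any speed but may fall only at a limited speed. The limit does not depend on the mean episode size.

For slow variation, the failure in (a) can be seen only in long sequences of events.

**Corollary 3.** *Let $K$ be a geometric mixture, let $n\ge1$, and let $I\subset(0,1)$ be compact. There is $\epsilon>0$, depending only on the law of $K$, on $n$ and on $I$, with the following property. If $r(t)\in I$ and $|\kappa(t)|\le\epsilon\rho$ on $[0,T]$, then some Cox process has the same law as the episode process for its first $n$ events, and is within total variation distance $P(K>n)\int_0^T\lambda(t)\,dt$ of it.*

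The corollaries are proved in Section A.4.

### 3.3 Two event types

In a Cox process, events that occur at nearly the same time carry no information in their order. This symmetry leaves almost no room for segments.

**Theorem 2.** *Under (C1) and (C2), the bivariate episode process is Cox on $[0,T]$ if and only if $\alpha_1=1/2$, the offspring rates have a common value $\rho$, inequality (4) holds, and for some $\beta\in(0,1)$,*
$$\gamma_n=(1-\beta)\beta^{n-1},\qquad q_0(l)=q_1(l)=(1-\eta)\eta^{l-1},\qquad \eta=\frac{\beta}{1+\beta}.$$
*Equivalently, it is a univariate Cox episode process with geometric sizes whose events are labeled by independent fair coin tosses.*

The proof is given in Section A.5. One plus a Poisson variable with positive mean is not geometric. Hence the model of Zhang et al. (2018) is not Cox at any parameter value satisfying (C1). Replacing its Poisson laws by geometric laws, an option they mention, gives a Cox process only under the additional constraints in Theorem 2.

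### 3.4 Periodic steady state

These conclusions are not an artifact of starting in the inactive state. Suppose that $\lambda$ has period one. A *periodic steady state* is a version of the process in which the unfinished part of the current episode has the same law at times $0$ and $1$.

**Proposition 1.** *In either model, assume (C1), (C2) and that a periodic steady state exists. It is Cox on every bounded window if and only if the process started inactive is Cox on every bounded window.*

The proof is given in Section A.6.

## 4 Examples

**Poisson sizes.** Let $M_n=E(r^{R_n})$ with $r=r(0)$. Conditioning on the size of the first episode gives
$$M_1=r,\qquad M_2=r\{P(K\ge2)+rp_1\},\qquad M_3=r\{P(K\ge3)+rp_2+p_1M_2\}.$$
It follows that
$$M_1M_3-M_2^2=r^2(1-r)\{P(K\ge3)-P(K\ge2)^2\}.$$
If $K-1$ is Poisson with mean $m>0$, this is negative, because $1-m<e^{-m}$.

Let $P_n(h)$ be the probability of exactly $n$ events in $[0,h]$. Then $n!P_n(h)/(\rho h)^n\to M_n$ as $h\downarrow0$. By the Cauchy–Schwarz inequality, every Cox process satisfies $3P_1(h)P_3(h)\ge2P_2(h)^2$. The episode process violates this for small $h$. Although $M_2>M_1^2$, as for a Cox process, the probability of three events reveals the difference.

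**Power-law sizes.** Let $p_k\propto k^{-b}$ with $b>1$. Since
$$k^{-b}=\frac{1}{\Gamma(b)}\int_0^1a^{k-1}\{\log(1/a)\}^{b-1}\,da,$$
the size is a geometric mixture and $\mu$ has a density. By Corollaries 1 and 2, the process is Cox if and only if the hazard is constant. Within this model, power-law sizes alone are therefore no evidence that events influence the rate.

**Geometric sizes with a daily cycle.** One of the hazards simulated by Zhang et al. (2018) is
$$\lambda(t)=\exp\{-2-2\cos(2\pi t)+2\sin(2\pi t)\},$$
and their offspring rates are $10$, $15$, $20$ and $30$. With $\phi=2\pi t-\pi/4$, condition (4) reads
$$\rho\ge e^{-2+2\sqrt2\sin\phi}-4\sqrt2\,\pi\cos\phi .$$
The right side exceeds $17.9$ at $\phi=\pi$. It never exceeds $18.4$, as is seen by separating the cases $\sin\phi\le1/2$ and $\sin\phi>1/2$. For $T\ge1$, univariate geometric episodes with this hazard are thus Cox for $\rho=20,30$ and not Cox for $\rho=10,15$.

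## 5 Discussion

Theorem 1 extends to offspring gaps with a continuously differentiable hazard $\rho(t)>\lambda(t)$. The deterministic time change $t\mapsto\int_0^t\rho(s)\,ds$ preserves the Cox property and makes the offspring rate constant. The criterion is then (2), with $\rho$ replaced by $\rho(t)$ and $r(t)=\lambda(t)/\rho(t)$. For power-law sizes, a daily cycle is thus compatible with a Cox representation exactly when it multiplies both rates by the same factor.

If $\lambda$ exceeds $\rho$ somewhere, the univariate process started inactive is not Cox; see the remark after Lemma 2. We have not treated the boundary case $\max_t\lambda(t)=\rho$, nor other offspring gap laws such as the Weibull.

Our results concern equality of laws. Petrillo (2026) constructs general tests of the Cox hypothesis. Section 4 and Corollary 3 suggest that the power of such tests will depend strongly on which condition of Theorem 1 fails, and we leave this question open.

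## References

Andersen, A. T., Barker, V. A. and Nielsen, B. F. (1999). Similarity transformations of MAPs. *Mathematical Problems in Engineering* 5, 349–359.

Brissaud, A. and Frisch, U. (1974). Solving linear stochastic differential equations. *Journal of Mathematical Physics* 15, 524–534.

Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes, Volume I*, 2nd ed. Springer.

Du, X. and Honnappa, H. (2024). Renewal processes represented as doubly stochastic Poisson processes. arXiv:2409.18362.

Horn, R. A. (1970). On moment sequences and renewal sequences. *Journal of Mathematical Analysis and Applications* 31, 130–135.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift* 28, 161–170.

Karsai, M., Kaski, K., Barabási, A.-L. and Kertész, J. (2012). Universal features of correlated bursty behaviour. *Scientific Reports* 2, 397.

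Kingman, J. F. C. (1964). On doubly stochastic Poisson processes. *Proceedings of the Cambridge Philosophical Society* 60, 923–930.

Kuczura, A. (1973). The interrupted Poisson process as an overflow process. *Bell System Technical Journal* 52, 437–448.

Malmgren, R. D., Stouffer, D. B., Motter, A. E. and Amaral, L. A. N. (2008). A Poissonian explanation for heavy tails in e-mail communication. *Proceedings of the National Academy of Sciences* 105, 18153–18158.

Petrillo, G. (2026). When is a Hawkes process a Cox process? arXiv:2612.26908.

Zhang, J., Cai, B., Zhu, X., Wang, H., Xu, G. and Guan, Y. (2018). Learning human activity patterns using clustered point processes with active and inactive states. arXiv:1807.10853.

# Supplementary Material

## A. Proofs of main results

### A.1. Proof of Lemma 1

Put $M_n=E(r^{R_n})$ and $u_n=E(r^{R_n};\ \text{event }n+1\text{ is a parent})$. Then
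$$M_n-M_{n+1}=(1-r)u_n,\qquad u_0=1,\qquad u_n=\sum_{k=1}^n rp_k\,u_{n-k}\quad(n\ge1). \tag{5}$$
In particular, $\sum_nu_n=1/(1-r)$.

**Step 1: necessity.** Suppose that $\nu_r$ exists. By (5), $\sigma(dx)=(1-x)\nu_r(dx)/(1-r)$ is a probability measure with moments $u_n$. On $L^2(\sigma)$, let $Z$ be multiplication by $x$, and let $\Pi$ be the orthogonal projection onto the functions with mean zero. Put $f_k=\langle1,(Z\Pi)^{k-1}Z1\rangle$.

Insert $\Pi+(I-\Pi)$ between consecutive factors of $\langle1,Z^n1\rangle$, and split according to the first occurrence of $I-\Pi$. This gives $u_n=\sum_{k=1}^nf_ku_{n-k}$, so $f_k=rp_k$ by (5). With $S=Z^{1/2}\Pi Z^{1/2}$, we obtain
$$rp_k=\langle Z^{1/2}1,\ S^{k-1}Z^{1/2}1\rangle,\qquad 0\le S\le I.$$
By the spectral theorem, $p_k=\int a^{k-1}\tau(da)$ for a finite measure $\tau$ on $[0,1]$. Since $\sum_kp_k=1$, the measure $\tau$ has no atom at $1$, and $\mu(da)=\tau(da)/(1-a)$ is a probability measure.

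**Step 2: sufficiency.** Let $\tau(da)=(1-a)\mu(da)$. On $L^2(\tau)$, define the nonnegative operator
$$(Hv)(a)=av(a)+r\langle1,v\rangle .$$
Expanding $H^{n-1}$ gives $u_n=r\langle1,H^{n-1}1\rangle$ for $n\ge1$. Indeed, both sides equal the sum of $\prod_j(rp_{k_j})$ over the compositions $(k_j)$ of $n$. Hence $u_n=\int x^{n-1}\zeta(dx)$, where $\zeta$ is $r$ times the spectral measure of $H$ at the vector $1$.

For $\epsilon>0$, put $d=\int(a+\epsilon)^{-1}\tau(da)$. The rank-one inversion formula gives
$$\int\frac{\zeta(dx)}{x+\epsilon}=\frac{rd}{1+rd}<1.$$
Thus $\zeta(dx)/x$ has mass at most one. Placing the missing mass at $0$ gives a probability measure $\sigma$ on $[0,\infty)$ with moments $u_n$, $n\ge0$.

Since $\sum_nu_n=1/(1-r)$, the measure $\sigma$ is concentrated on $[0,1)$, and $\nu_r(dx)=(1-r)\sigma(dx)/(1-x)$ is a probability measure. By (5), its moments are $M_n$.

Moments determine a measure on $[0,1]$, so this $\nu_r$ is the only one, and it has no atom at $1$. Its mean and variance follow from $M_1=r$ and $M_2=r(1-p_1+rp_1)$. Finally, (5) gives $\sum_nu_nx^{-n}=1/\{1-rF(x)\}$ for $x>1$, which is (1). ∎

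### A.2. Auxiliary lemmas

We describe both models by a Markov chain whose state is the word of event types still to come in the current episode. The empty word $\emptyset$ is the inactive state. The univariate model has a single letter.

Let $W$ be the word of types of a whole episode. Let $D_c(t)$ be the matrix of rates of transitions that produce an event of type $c$. Its entry from $cw$ to $w$ is $\rho_c$, and its entry from $\emptyset$ to $w$ is $\lambda(t)P(W=cw)$. Let $C(t)$ be the diagonal matrix whose entries are minus the total event rates, and put $Q(t)=C(t)+\sum_cD_c(t)$. All of these are bounded operators on bounded column vectors.

Let $U(s,t)$ and $V(s,t)$ solve $\partial_tU=UQ(t)$ and $\partial_tV=VC(t)$, with $U(s,s)=V(s,s)=I$. Write $\mathbf e$ for the indicator vector of $\emptyset$ and $\mathbf 1$ for the vector of ones. By the Markov property, for the process started inactive at time $s$, the factorial moment density at times $t_1<\dots<t_n$ with types $c_1,\dots,c_n$ is
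$$\mathbf e^\top U(s,t_1)D_{c_1}(t_1)U(t_1,t_2)D_{c_2}(t_2)\cdots D_{c_n}(t_n)\mathbf 1. \tag{6}$$
For $s=0$, the density of observing exactly these events in $[0,T]$, called the Janossy density, is
$$\mathbf e^\top V(0,t_1)D_{c_1}(t_1)V(t_1,t_2)\cdots D_{c_n}(t_n)V(t_n,T)\mathbf 1. \tag{7}$$

We use two standard facts (Daley and Vere-Jones, 2003). Janossy densities determine the law of a finite point process. The factorial moment measures of a Cox process are the moment measures of its directing measure.

**Lemma 2.** *Suppose that the process is Cox, and fix $s\in[0,T)$. Let $\bar\rho$ be the largest offspring rate. There are random variables $\Lambda_c(t)\in[0,\bar\rho]$, $s\le t<T$, such that $E\prod_i\Lambda_{c_i}(t_i)$ equals (6) whenever $s\le t_1\le\dots\le t_n<T$. Ties are allowed.*

*Proof.* Condition on there being no event in $[0,s]$. The process on $(s,T]$ is then the episode process started inactive at $s$. It is also Cox, since the conditioning only reweights the law of $\xi$ by $\exp\{-\sum_c\xi_c([0,s])\}$. We work under this conditional law.

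The density (6) is at most $\bar\rho^n$. For an interval $J$, we therefore have $E\xi_c(J)^n\le(\bar\rho|J|)^n$ for all $n$, and so $\xi_c(J)\le\bar\rho|J|$ almost surely.

The second moment density of $\xi_c$ is symmetric and is continuous on $\{t_1\le t_2\}$. Hence it is continuous on the whole square. It follows that $h^{-1}\xi_c((t,t+h])$ is Cauchy in $L^2$ as $h\downarrow0$, and that its limit $\Lambda_c(t)$ is $L^2$-continuous in $t$. As all these variables are bounded, moments of products converge, which proves the formula at distinct times. Both sides are continuous on $\{t_1\le\dots\le t_n\}$, so the formula extends to ties. ∎

*Remark.* The same proof applies without the bound $\lambda<\rho$, if $\bar\rho$ is replaced by the largest event rate. In the univariate model it gives $\operatorname{var}\Lambda(s)=\lambda(s)\{\rho-\lambda(s)\}(1-p_1)$. Thus $\lambda(s)>\rho$ rules out a Cox representation.

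In the univariate model, write $D(t)=\rho A_t$. Identify a word with its length. Then $(A_tv)_j=v_{j-1}$ for $j\ge1$, and $(A_tv)_0=r(t)\sum_kp_kv_{k-1}$. With $r=r(t)$, we have
$$(I-A_t)\mathbf 1=(1-r)\mathbf e,\qquad Q(t)=\rho\{A_t-I+(1-r)\mathbf e\mathbf e^\top\},\qquad A_t'=\frac{r'}{r}\,\mathbf e\mathbf e^\top A_t. \tag{8}$$
Each step from the inactive state contributes a factor $r$, so $\mathbf e^\top A_t^n\mathbf 1=E(r^{R_n})$. For a geometric mixture and any polynomial $f$, this says that
$$\mathbf e^\top f(A_t)\mathbf 1=\int f\,d\nu_{r(t)}. \tag{9}$$

The next identity is the main step. It plays the role of a time-dependent similarity transformation that diagonalizes $A_t$. It holds whether or not (2) is satisfied.

**Lemma 3.** *Let $K$ be a geometric mixture. For every polynomial $f$, the function $L_tf$ in (3) is a polynomial, and*
$$\frac{d}{dt}f(A_t)\mathbf 1+Q(t)f(A_t)\mathbf 1=(L_tf)(A_t)\mathbf 1 .$$

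*Proof.* The first claim holds because $\{f(y)-f(x)\}/(y-x)$ is a polynomial in $(x,y)$. Drop $t$ from the notation. By (8) and (9),
$$Qf(A)\mathbf 1=\rho(I-A)\Big\{\int f\,d\nu_r-f(A)\Big\}\mathbf 1 .$$
This is the part of (3) containing $\rho$. For $f(x)=x^n$, the product rule, (8) and (9) give
$$\frac{d}{dt}A^n\mathbf 1=\frac{r'}{r}\sum_{i=0}^{n-1}A^i\mathbf e\;\mathbf e^\top A^{n-i}\mathbf 1=\kappa\,(I-A)\sum_{i=0}^{n-1}\Big\{\int y^{n-i}\nu_r(dy)\Big\}A^i\mathbf 1 .$$
Since $\sum_{i=0}^{n-1}y^{n-i}x^i=y(y^n-x^n)/(y-x)$, this is the part of (3) containing $\kappa$. ∎

We call $\mu$ *sparse* if its support has no accumulation point in $(0,1]$. Its positive atoms can then be listed as $1>a_1>a_2>\cdots$. The list is nonempty by (C2).

**Lemma 4.** *(a) If $\theta(r)<1$ for some $r$, then $\mu$ is sparse.*

*(b) If $\mu$ is sparse, then $\nu_r=\sum_{i\in\mathcal I}\nu_i(r)\delta_{x_i(r)}$ for a countable set $\mathcal I$ that does not depend on $r$. The masses $\nu_i$ are positive and continuous in $r$. The points $x_i$ are distinct and satisfy*
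$$\frac{dx_i}{dr}=\frac{x_i(1-x_i)\nu_i}{r(1-r)}. \tag{10}$$
*For each positive atom $a_i$ of $\mu$, we have $a_i<x_i<a_{i-1}$, where $a_0=1$. If $\mu$ has finite support, then $\mathcal I$ is finite.*

*Proof.* (a) If $\theta(r)<1$, the levels have no accumulation point in $(0,1]$. The left side of (1) is then meromorphic on $\mathbb C\setminus\{0\}$, and it is not identically zero. Solving (1) for $F$ shows that $F$ also extends meromorphically to $\mathbb C\setminus\{0\}$. By Stieltjes inversion, the restriction of $(1-a)\mu(da)$ to $(0,1)$ is concentrated on the poles of $F$. These do not accumulate in $(0,1]$.

(b) On $(0,\infty)$, we have $F'<0$ away from the poles $a_i$. Also, $F(a_i+)=+\infty$, $F(a_i-)=-\infty$ and $F(1)=1<1/r$. Hence $rF(x)=1$ has exactly one root $x_i$ in each interval $(a_i,a_{i-1})$, and none in $[1,\infty)$. If there is a smallest positive atom $a_m$, there is one further root $x_{m+1}\in(0,a_m)$ when $\mu(\{0\})>0$, and none otherwise. This description does not depend on $r$.

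By (1) and Stieltjes inversion, the restriction of $\nu_r$ to $(0,1)$ is concentrated on these roots. Taking residues in (1) gives
$$(1-x_i)\nu_i=-\frac{1-r}{r\,x_iF'(x_i)}>0 .$$
Differentiating $rF(x_i)=1$ gives $dx_i/dr=-1/\{r^2F'(x_i)\}$, and (10) follows.

Finally, multiply the analytic continuation of (1) by $x$ and let $x\uparrow0$. This gives
$$\nu_r(\{0\})=\frac{1-r}{1+r\int(1-a)a^{-1}\mu(da)},$$
which is zero when the integral is infinite. This mass is positive for all $r$ or for none. In the first case we add the point $x_0=0$, for which (10) is trivial. ∎

### A.3. Proof of Theorem 1

We first restate condition (ii). For two levels with ratio $z\in[0,1)$, the second factor in the integrand of (3) equals $\rho+\kappa/(1-z)$ for the upward jump and $\rho-\kappa z/(1-z)$ for the downward jump. Taking the supremum over $z$ shows that (2) is equivalent to
$$\rho+\kappa(t)\frac{y}{y-x}\ge0\quad\text{for all distinct levels }x,y\text{ of }\nu_{r(t)}. \tag{11}$$

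**Step 1: the conditions are necessary.** Suppose that the process is Cox. Fix $s<T$, and put $X_t=\Lambda(t)/\rho\in[0,1]$, with $\Lambda$ as in Lemma 2. For polynomials $f,g$ and $s\le t<T$,
$$E\{f(X_s)g(X_t)\}=\mathbf e^\top f(A_s)U(s,t)g(A_t)\mathbf 1 .$$
Taking $g=1$ shows that $X_s$ has moments $E\{r(s)^{R_n}\}$. Lemma 1 gives (i).

Write $\nu=\nu_{r(s)}$. By Lemma 3 and (9), the right derivative of the last display at $t=s$ is $\int fL_sg\,d\nu$. We apply this, by linearity, to the polynomial $(y-x)^2\varphi(x,y)$, where $\varphi$ is any polynomial that is nonnegative on $[0,1]^2$.

The function $t\mapsto E\{(X_t-X_s)^2\varphi(X_s,X_t)\}$ is nonnegative and vanishes at $t=s$. Its right derivative there is therefore nonnegative, that is,
$$\iint\varphi(x,y)\,(1-x)(y-x)\{\rho(y-x)+\kappa(s)y\}\,\nu(dx)\,\nu(dy)\ge0 .$$
The left side is continuous in $s$, so the inequality also holds at $s=T$. By the Weierstrass theorem, it holds for all continuous $\varphi\ge0$. Hence
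$$(y-x)\{\rho(y-x)+\kappa(s)y\}\ge0$$
for all levels $x,y$ with $x<1$. If $1$ is a level, it is a limit of smaller levels, because $\nu(\{1\})=0$. The inequality then extends to $x=1$ by continuity. Dividing by $(y-x)^2$ gives (11).

**Step 2: construction of $X$.** Assume (i) and (ii). If $\lambda$ is constant, then $\kappa=0$, and (3) is the bounded generator of the jump process described in Corollary 1.

Otherwise, $\kappa(t)\ne0$ for some $t$, and (2) forces $\theta\{r(t)\}<1$. By Lemma 4, $\mu$ is sparse. With $x_i$ and $\nu_i$ evaluated at $r(t)$, define
$$\Gamma_{ij}(t)=(1-x_i)\,\nu_j\Big\{\rho+\kappa(t)\frac{x_j}{x_j-x_i}\Big\},\qquad i\ne j\in\mathcal I .$$
These rates are continuous in $t$ and nonnegative by (11). The factors in braces for $(i,j)$ and $(j,i)$ sum to $2\rho+\kappa(t)$. Each is therefore at most $2\rho+\kappa(t)$, and so is $\sum_{j\ne i}\Gamma_{ij}(t)$.

There is thus a nonexplosive Markov chain $J_t$ on $\mathcal I$ with these rates and initial law $\nu_i\{r(0)\}$, $i\in\mathcal I$. Put $X_t=x_{J_t}\{r(t)\}$. The jumps of $X$ give the terms of (3) with $y\ne x$. By (10), between jumps $X$ moves with the bounded velocity $\kappa(t)x_i(1-x_i)\nu_i$, which gives the term with $y=x$. Hence $X$ has generator (3).

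**Step 3: equality of laws.** Let $\mathsf x$ denote multiplication by $x$ on polynomials. From (3),
$$(L_s-\rho\mathsf x)f(x)=\rho(1-x)\int f\,d\nu_{r(s)}-\rho f(x)+\kappa(s)(1-x)\int y\,\frac{f(y)-f(x)}{y-x}\,\nu_{r(s)}(dy).$$
For every $n\ge1$, this operator preserves the polynomials of degree at most $n$, and its matrix is continuous in $s$. Given a polynomial $g$ and a time $t$, the finite-dimensional linear equation
$$\partial_sg_s=-(L_s-\rho\mathsf x)g_s,\qquad g_t=g,$$
therefore has a polynomial solution. We denote it by $g_s=P_{s,t}g$.

By Dynkin's formula, $g_s(X_s)\exp(-\rho\int_0^sX_u\,du)$ is a martingale in $s\le t$. Thus
$$E\Big\{g(X_t)\,e^{-\rho\int_s^tX_u\,du}\ \Big|\ X_u,\ u\le s\Big\}=(P_{s,t}g)(X_s). \tag{12}$$
On the other hand, Lemma 3 gives
$$\frac{d}{ds}\{g_s(A_s)\mathbf 1\}=\{\rho A_s-Q(s)\}\,g_s(A_s)\mathbf 1=-C(s)\,g_s(A_s)\mathbf 1 .$$
The vector $V(s,t)g(A_t)\mathbf 1$ solves the same equation with the same value at $s=t$. Hence
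$$V(s,t)g(A_t)\mathbf 1=(P_{s,t}g)(A_s)\mathbf 1. \tag{13}$$

Applying (13) to (7) from right to left, and then using (9), shows that the Janossy density of the episode process is
$$\rho^n\int P_{0,t_1}\,\mathsf x\,P_{t_1,t_2}\,\mathsf x\cdots\mathsf x\,P_{t_n,T}1\ d\nu_{r(0)} .$$
By repeated use of (12), this equals
$$E\Big\{\prod_{i=1}^n(\rho X_{t_i})\,\exp\Big(-\rho\int_0^TX_u\,du\Big)\Big\},$$
which is the Janossy density of the Cox process directed by $\rho X_t\,dt$. The same computation covers $n=0$, so the two laws agree. ∎

### A.4. Proof of Corollaries 1–3

**Corollary 1.** The first two claims are Theorem 1 with $\kappa=0$. For the last, let $\nu$ be a nondegenerate law on $[0,1)$, with mean $r$. Define $\sigma$, its moments $u_n$, and $f_k$ from $\nu$ as in Step 1 of Section A.1.

The spectral representation there shows that $f_1,f_2,\dots$ are the moments of a finite measure on $[0,1]$, starting from order zero. Since $\sum_nu_n=1/(1-r)$, the renewal equation gives $\sum_kf_k=r$. Thus $p_k=f_k/r$ is a geometric mixture, and (5) shows that $\nu_r=\nu$. Condition (C2) holds because $\nu$ has positive variance.

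**Corollary 2.** For (a), choose $t$ maximizing $|\kappa(t)|$, which is positive. For either sign of $\kappa(t)$, inequality (2) gives $\theta\le\rho/\{\rho+|\kappa(t)|\}<1$. By Lemma 4, $\mu$ is sparse and
$$a_{i+2}<x_{i+2}\le\theta x_{i+1}<\theta a_i .$$
By dominated convergence, $p_k/a_1^{k-1}\to(1-a_1)\mu(\{a_1\})>0$.

For (b), let $\mu=\delta_a$ with $0<a<1$. The proof of Lemma 4 shows that the levels are $0$ and $a+r(1-a)$. Hence $\theta=0$, and (2) becomes $\kappa\ge-\rho$. Since $\kappa=\rho\lambda'/\{\lambda(\rho-\lambda)\}$, this is (4).

**Corollary 3.** The first $n$ moments of $\mu$ form a point in the convex hull of $\{(a,\dots,a^n):0\le a<1\}$. Hence some finitely supported law $\mu^*$ on $[0,1)$ has the same first $n$ moments. The corresponding size $K^*$ satisfies $P(K^*>k)=P(K>k)$ for $k\le n$.

By Lemma 4(b), the spacing $\theta^*(r)$ for $\mu^*$ is continuous and less than $1$. Take $\epsilon=1-\max_{r\in I}\theta^*(r)$. By Theorem 1, the episode process with sizes $K^*$ is Cox whenever $r(t)\in I$ and $|\kappa(t)|\le\epsilon\rho$.

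Couple the sizes in the two processes so that they are equal unless both exceed $n$, and use the same gaps. The processes then agree up to the $n$th event of the first episode whose size exceeds $n$. In particular, their first $n$ events agree. The expected number of parents in $[0,T]$ is at most $\int_0^T\lambda(t)\,dt$, which gives the total variation bound. ∎

### A.5. Proof of Theorem 2

Suppose that the bivariate process is Cox. We apply Lemma 2 with $s=0$.

**Step 1: an exchange identity.** Put
$$B_c=D_c(0)/\rho_c,\qquad Y_c=\Lambda_c(0)/\rho_c,\qquad r_c=\lambda(0)\alpha_c/\rho_c .$$
By (C1), $r_0+r_1<1$. For a word $w$, let $B_w$ and $Y^w$ be the corresponding products. Lemma 2 gives $\mathbf e^\top B_w\mathbf 1=E(Y^w)$. Also,
$$(B_0+B_1)\mathbf 1=\mathbf 1-(1-r_0-r_1)\mathbf e .$$
It follows that $E(Y_0+Y_1)^n\le1$ for all $n$, so that $Y_0+Y_1\le1$ almost surely. It also follows that
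$$u(w):=\mathbf e^\top B_w\mathbf e=\frac{E\{Y^w(1-Y_0-Y_1)\}}{1-r_0-r_1}. \tag{14}$$

For a nonempty word $w$ with first letter $c$ and $n$ runs, of types $c_j$ and lengths $l_j$, define
$$b(w)=r_c\,\gamma_n\prod_{j=1}^nq_{c_j}(l_j).$$
Splitting at the returns to the inactive state shows that $u(w)$ is the sum of $b(w^1)\cdots b(w^k)$ over all factorizations $w=w^1\cdots w^k$ into nonempty words. We set $u(\emptyset)=1$.

For each $c$, some word $w$ beginning with $c$ has $u(w)\ge b(w)>0$. By (14), the variable $Y_c(1-Y_0-Y_1)$ is then not almost surely zero, so $b(c)=u(c)>0$. Hence $\gamma_1$, $q_0(1)$ and $q_1(1)$ are positive.

For possibly empty words $v,w$, let
$$\Delta(v,w)=b(v10w)+b(v1)b(0w)-b(v01w)-b(v0)b(1w).$$
Group the factorizations according to the factors containing the two middle letters. This gives
$$u(v10w)-u(v01w)=\sum_{v=v'v''}\ \sum_{w=w'w''}u(v')\,\Delta(v'',w')\,u(w'').$$
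The left side is zero by (14). Induction on the total length of $v$ and $w$ gives $\Delta(v,w)=0$ for all $v,w$.

**Step 2: the count distributions.** Taking $v=\emptyset$ and $w=1^k$, $k\ge1$, gives
$$r_1(\gamma_3+r_0\gamma_1\gamma_2)\,q_1(1)\,q_1(k)=r_0(\gamma_2+r_1\gamma_1^2)\,q_1(k+1).$$
The coefficient on the right is positive. Hence $q_1(k)=(1-\eta_1)\eta_1^{k-1}$ for some $\eta_1\in[0,1)$. By symmetry, $q_0$ is geometric with some ratio $\eta_0\in[0,1)$.

Let $w_j=1010\cdots$ be the alternating word of length $j\ge1$. The equation $\Delta(\emptyset,w_j)=0$ reads
$$r_1(1-\eta_1)(\gamma_{j+2}+r_0\gamma_1\gamma_{j+1})=r_0\eta_1(\gamma_{j+1}+r_1\gamma_1\gamma_j). \tag{15}$$
The same equation holds with the two types interchanged.

If $\eta_1=0$, then (15) gives $\gamma_j=0$ for all $j\ge2$. The interchanged equation with $j=1$ then gives $\eta_0=0$. All episodes would be single events, contrary to (C2). Hence $\eta_1>0$.

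Next, $b(110w_j)=b(101w_j)$, since both words begin with $1$, have $j+2$ runs, and have a single run of length two, which is of type $1$. Thus $\Delta(1,w_j)=0$ reduces to $b(11)b(0w_j)=b(10)b(1w_j)$. As $\eta_1>0$, this says that
$$r_0\gamma_1\gamma_{j+1}=r_1\gamma_2\gamma_j,\qquad j\ge1. \tag{16}$$

If $\gamma_2=0$, then (16) gives $\gamma_j=0$ for all $j\ge2$, and (15) with $j=1$ contradicts $\eta_1>0$. Hence $\gamma_2>0$. Now (16) with $j=1$ gives $r_0=r_1$, and for general $j$ it gives $\gamma_j=(1-\beta)\beta^{j-1}$ with $\beta\in(0,1)$. Substituting into (15) and its interchanged version yields $\eta_0=\eta_1=\beta/(1+\beta)=\eta$.

Since $\beta(1-\eta)=\eta$, a word $w$ of length $k$ with first letter $c$ has probability
$$P(W=w)=\alpha_c(1-2\eta)\eta^{k-1}. \tag{17}$$

**Step 3: the offspring rates.** By (17), after each event the episode ends with probability $1-2\eta$ and continues with either given type with probability $\eta$, independently of the past. Since $r_0=r_1$, the quantity $z(t)=\lambda(t)\alpha_c/\rho_c$ does not depend on $c$.

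Let $\pi_\emptyset(t)$ be the probability of being inactive at time $t$. Let $\pi_c(t)$ be the probability of waiting for an offspring of type $c$. The mean rate of events of type $c$ is $m_c=\rho_c(z\pi_\emptyset+\pi_c)$. Lemma 2 with $t_1=t_2=t$, applied in both orders, gives
$$m_1\rho_0\{\eta+(1-2\eta)z\}=E\{\Lambda_0(t)\Lambda_1(t)\}=m_0\rho_1\{\eta+(1-2\eta)z\}.$$
Hence $\pi_0(t)=\pi_1(t)$ for all $t<T$.

The forward equations are $\pi_c'=\eta(m_0+m_1)-\rho_c\pi_c$, and $\pi_c(t)>0$ for $t>0$. Subtracting them gives $\rho_0=\rho_1$. Since $r_0=r_1$, we also have $\alpha_1=1/2$.

**Step 4: conclusion.** With $\alpha_1=1/2$ and $\rho_0=\rho_1$, formula (17) describes a univariate process with geometric sizes of ratio $2\eta$, labeled by independent fair coin tosses.

If the labeled process is Cox, then the unlabeled process is Cox with directing measure $\xi_0+\xi_1$. Conversely, if the unlabeled process is directed by $\xi$, then the labeled process is directed by $(\xi/2,\xi/2)$. By Corollary 2(b), the labeled process is therefore Cox exactly when (4) holds. This proves both directions. ∎

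### A.6. Proof of Proposition 1

For any initial law of the chain, the factorial moment densities are at most $\bar\rho^n$. As in Lemma 2, any directing measure is then dominated by $\bar\rho\,dt$. Such measures on $[0,T]$ form a weakly compact set. If a sequence of Cox episode processes converges in total variation, their directing measures thus converge in law along a subsequence. Passing to the limit in the Laplace functionals shows that the limiting process is Cox.

The state at integer times is a homogeneous Markov chain. Every state, including $\emptyset$, leads to $\emptyset$ in one step with positive probability. An invariant law is therefore unique and gives positive mass to $\emptyset$, and the chain started at $\emptyset$ converges to it in total variation.

Suppose that the process started inactive is Cox on every bounded window. Its restrictions to $(n,n+T]$, shifted back by $n$, are Cox and converge in total variation to the steady state. Hence the steady state is Cox.

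Conversely, suppose that the steady state is Cox on every bounded window, and condition on there being no event in $[0,n]$. The process on $(n,n+T]$ remains Cox. The conditioning multiplies the odds of the inactive state by at least
$$\exp\Big[\int_0^n\{\min_c\rho_c-\lambda(t)\}\,dt\Big],$$
which tends to infinity by (C1) and periodicity. The shifted conditional processes therefore converge in total variation to the process started inactive, which is thus Cox. ∎
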